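# NEARLY TIGHT ERROR FLOORS FOR SINGLE-TIMESCALE ACTOR-CRITIC WITH WIDE NEURAL CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-timescale actor-critic (AC) is known to converge when the actor-to-critic stepsize ratio $c$ is small compared with a curvature constant of the critic. For a neural critic on a continuous state space, this constant vanishes as the width grows. We determine the cost of keeping $c$ fixed.

We construct one Markov decision process (MDP), with a two-parameter policy, on which every $c>0$ fails. Its states form a torus plus one point. The critic is a centred, lazily trained tanh network with one hidden layer, and its approximation error tends to zero with the width. Once the width and horizon are large enough in terms of $c$, the average policy gradient norm exceeds a positive number independent of both. This holds even when the initial policy is optimal.

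We also find the size of this floor. Suppose the policy gradient bias is bounded by a power $\sigma\in[1/2,1)$ of the mean temporal-difference (TD) update; $\sigma=1/2$ is automatic. Under mixing, coverage, policy smoothness and smooth realizability, the average squared gradient is $\widetilde{\mathcal O}(c^{2\sigma/(1-\sigma)})$ for $c\le1$, in the limit of long horizon and then large width. For each $\sigma$, one MDP attains this bound up to logarithms for all $c\le 1$.

## 1 INTRODUCTION

AC methods train a policy and a value estimate together (Konda & Tsitsiklis, 1999). Classical analyses let the ratio of their stepsizes tend to zero. Later work obtains the rate $\widetilde{\mathcal O}(T^{-1/2})$ with a small constant ratio (Chen et al., 2021; Olshevsky & Gharesifard, 2023; Chen & Zhao, 2023; Tian et al., 2023).

The paper *Provable Convergence of Single-Timescale Neural Actor-Critic in Continuous Spaces*, cited below as [S], extends this to continuous spaces and networks of width $m$. It bounds the average squared gradient by
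$$\widetilde{\mathcal O}(T^{-1/2})+\widetilde{\mathcal O}(m^{-1/2})+\mathcal O(\epsilon_{\rm app}),\tag{1}$$
where $\epsilon_{\rm app}$ is the critic's approximation error.

The proof requires $\|\widehat V(\omega)-\widehat V(\omega^*)\|\ge\lambda_1\|\omega-\omega^*\|$ [S, Assumption 4.4], and its admissible ratio shrinks with $\lambda_1$. However, $\lambda_1^2$ is at most of order $1/\dim\omega$ (Proposition 4.6). It is therefore unclear whether a fixed ratio works for wide networks on a fixed continuous problem. One might hope so, since TD evaluation of a fixed policy needs no such constant (Bhandari et al., 2018; Cai et al., 2019).

We show that every fixed ratio can fail, and we determine the worst resulting error up to logarithms (Table 1). This does not contradict the conditional theorem of [S]. It shows that the curvature assumption cannot be removed under the standard wide-network scaling.

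**Table 1:** Average squared gradient at a constant ratio $c\le1$, omitting approximation error. Earlier bounds require small $c$.

| Reference | State / action | Critic | Curvature assumed | Bound |
|---|---|---|---|---|
| Chen & Zhao (2023) | Infinite / finite | Linear | Yes | $\widetilde{\mathcal O}(T^{-1/2})$ |
| Tian et al. (2023) | Finite / finite | Deep | Yes | $\widetilde{\mathcal O}(T^{-1/2}+m^{-1/2})$ |
| [S] | Continuous | Deep | Yes | $\widetilde{\mathcal O}(T^{-1/2}+m^{-1/2})$ |
| Theorem 4.7 | Continuous | One tanh layer | No | $\widetilde\Omega(c^{2\sigma/(1-\sigma)})$ for large $T,m$ |
| Theorem 4.8 | General | Any lazy critic | No | $\widetilde{\mathcal O}(c^{2\sigma/(1-\sigma)})$ as $T$, then $m$, $\to\infty$ |

### 1.1 Main Contributions

- **One instance for all ratios.** The MDP, policy class and initial policy do not depend on $c$, $m$ or $T$. The lower bound concerns the sampled, projected algorithm at finite width. For $\sigma>1/2$, the reward and transition density are infinitely differentiable.
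- **A matching asymptotic upper bound.** Under Assumptions 4.1–4.5, the exponent $2\sigma/(1-\sigma)$ is exact. We assume neither reversibility nor a lower bound on kernel eigenvalues.
- **A limit on tuning.** With critic stepsize $T^{-1/2}$ and width $m\ge T^2$, no choice of $c=c(T,m)\le1$ beats $T^{-\sigma/(1+\sigma)}$ in the worst case, up to logarithms. At $\sigma=1/2$ this is $T^{-1/3}$.

**Notation.** The positive constants $C$ and $\kappa$ may change between lines. They and the constants in $O(\cdot)$ do not depend on $c,m,T$. A tilde hides logarithmic factors. The imaginary unit is $\mathrm i$.

## 2 PRELIMINARIES

**Markov Decision Process.** Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,r)$ with $|r|\le U_r$ and policies $\pi_\theta$ indexed by a Euclidean parameter. Let $P_\theta$ be the state transition operator and $\mu_\theta$ its stationary law. We write $\mathbb E_\theta$ for expectation over $(s,a,s')\sim\mu_\theta\otimes\pi_\theta\otimes\mathcal P$. The average reward and value function are
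$$J(\theta)=\mathbb E_\theta[r(s,a)],\qquad V_\theta(s)=\sum_{t\ge0}\mathbb E[r(s_t,a_t)-J(\theta)\mid s_0=s].$$

**Actor-Critic.** The policy gradient theorem states that
$$\nabla J(\theta)=\mathbb E_\theta\big[(r(s,a)-J(\theta)+V_\theta(s')-V_\theta(s))\nabla\log\pi_\theta(a|s)\big].$$
AC replaces $J$ and $V_\theta$ by running estimates $\eta$ and $\widehat V(\omega;\cdot)$.

## 3 THE SINGLE-TIMESCALE NEURAL ACTOR-CRITIC ALGORITHM

### 3.1 Parameterization of the Critic

The critic parameter stays in a ball $\mathcal B$ of fixed radius $R$ around $\omega_0$. Its tangent features are $\phi(s)=\nabla_\omega\widehat V(\omega_0;s)$. The upper bound allows any architecture satisfying the assumptions below. The lower bound uses
$$\widehat V(\omega;s)=\frac1{\sqrt m}\sum_{i=1}^m(-1)^i\big[\tanh(w_i^\top s)-\tanh(w_{i,0}^\top s)\big],\qquad \omega=(w_1,\dots,w_m),\tag{2}$$
with independent $w_{i,0}\sim\mathcal N(0,I_4)$.

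This is the usual tangent-kernel scaling (Jacot et al., 2018; Liu et al., 2020), with the initial output subtracted as in Chizat et al. (2019). Equation (5) of [S] is uncentred and, as printed, has a second factor $m^{-1/2}$. We omit that factor because a one-layer critic could then change by only $O(m^{-1/2})$ within $\mathcal B$.

### 3.2 The Algorithm

We study Algorithm 1 of [S] with its stepsizes $\beta=T^{-1/2}$ and $\alpha=c\beta$. Start from $|\eta_0|\le U_r$. At time $t$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$, put $r_t=r(s_t,a_t)$, and update
$$\begin{aligned}
\delta_t&=r_t-\eta_t+\widehat V(\omega_t;s_{t+1})-\widehat V(\omega_t;s_t),& \eta_{t+1}&=\eta_t+\beta(r_t-\eta_t),\\
\omega_{t+1}&=\mathrm{proj}_{\mathcal B}\big(\omega_t+\beta\delta_t\nabla_\omega\widehat V(\omega_t;s_t)\big),& \theta_{t+1}&=\theta_t+\alpha\delta_t\nabla\log\pi_{\theta_t}(a_t|s_t).
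\end{aligned}$$
We measure $G_T=T^{-1}\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2$, conditionally on $\omega_0$. Discarding the first $O(\log T)$ iterates, as [S] does, affects none of our results.

## 4 ANALYSIS OF THE ERROR FLOOR

### 4.1 Assumptions

We consider a sequence of critics indexed by width. All bounds are uniform in $\theta$.

**Assumption 4.1 (Lazy and smoothly realizable critic).** On $\mathcal B$, the output $\widehat V$ and its gradient are bounded by $C$, and the gradient is $H_v$-Lipschitz. There is a map $\omega^*(\theta)$, with $C$-bounded and $C$-Lipschitz Jacobian, such that
$$\|\omega^*(\theta)-\omega_0\|\le R/2,\qquad \|\widehat V(\omega^*(\theta))-V_\theta\|_{L^2(\mu_\theta)}\le\epsilon_{\rm app}.$$
The positive number $\Delta_m=H_v+\epsilon_{\rm app}$ tends to zero as $m\to\infty$.

This corresponds to Lemma C.5 and Assumption 4.3 of [S]. Here $\omega^*$ has a margin inside the ball and need not be an exact minimizer.

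**Assumption 4.2 (Uniform ergodicity).** For some $\rho<1$, $d_{TV}(P_\theta^n(s,\cdot),\mu_\theta)\le C\rho^n$ for all $s,n$.

**Assumption 4.3 (Smooth policy).** The policy densities are positive, and $\nabla\log\pi_\theta(a|s)$ is $C$-bounded and $C$-Lipschitz in $\theta$.

**Assumption 4.4 (Coverage).** For a probability measure $\mu_*$, we have $C^{-1}\le d\mu_\theta/d\mu_*\le C$. The stationary score $\chi_\theta=\nabla_\theta\log(d\mu_\theta/d\mu_*)$ is bounded by $C$.

Define
$$A_\theta=\mathbb E_\theta[\phi(s)(\phi(s)-\phi(s'))^\top],\qquad B_\theta=\mathbb E_\theta[\nabla\log\pi_\theta(a|s)\,\phi(s')^\top].$$
In the linearized network, a parameter error $z$ produces the mean TD update $-A_\theta z$ and the policy gradient bias $B_\theta z$.

**Assumption 4.5 (Bias exponent $\sigma$).** There is a sequence $\iota_m\to0$ such that $\|B_\theta z\|\le C\|A_\theta z\|^\sigma+\iota_m$ whenever $\|z\|\le2R$.

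Uniform positive definiteness of $A_\theta$ would give $\sigma=1$. We study $\sigma\in[1/2,1)$. The next proposition shows that $1/2$ is always available, and that larger exponents follow from approximation rates for the stationary score.

**Proposition 4.6 (Generality of Assumption 4.5).** *Let Assumptions 4.1–4.4 hold.*

*(a) Assumption 4.5 holds with $\sigma=1/2$.*

*(b) It holds with exponent $\sigma$ if, for every $\theta$ and $\Lambda\ge1$, some matrix $M$ satisfies $\|M\|\le C\Lambda^{1-\sigma}$ and $\|\chi_\theta-M\phi\|_{L^2(\mu_\theta)}\le C\Lambda^{1/2-\sigma}+\iota_m'$, where $\iota_m'\to0$.*

*(c) In contrast, Assumption 4.4 of [S], at an interior point $\omega^*$ and on a state space of finite measure $|\mathcal S|$, forces $\lambda_1^2\le C|\mathcal S|/\dim\omega$.*

### 4.2 Lower and Upper Bounds

Lemma C.3 defines an event of probability at least $1-1/m$ on which we call the initial weights of (2) *regular*.

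**Theorem 4.7 (Every ratio fails on one MDP).** *Fix $R>0$ and $\sigma\in[1/2,1)$. There are an MDP $\mathcal M_\sigma$, a policy class with parameter $\theta=(\varphi,\vartheta)\in\mathbb R^2$, and $\kappa_1>0$ with the following properties. With critic (2) and regular initial weights, Assumptions 4.1–4.5 hold. For any $c>0$, put*
$$f_\sigma(c)=\kappa_1\frac{\bar c^{\,\sigma/(1-\sigma)}}{\log^{5/(1-\sigma)}(e/\bar c)},\qquad\bar c=\min\{1,c\}.$$
*Suppose that $|\varphi_0-\vartheta_0|\le1/2$, that $T,m\ge3$, and that*
$$\sqrt{(1+c)\log T}\;T^{-1/4}+(\log m/m)^{1/6}\le f_\sigma(c).\tag{3}$$
*Then, with probability at least $1-1/T$, every interval $I\subset\{0,\dots,T-1\}$ with $|I|\ge T/2$ satisfies*
$$\frac1{|I|}\sum_{t\in I}\|\nabla J(\theta_t)\|\ge f_\sigma(c).$$
*In particular, $G_T\ge(1-1/T)f_\sigma(c)^2$.*

Every policy with $\varphi=\vartheta$ is optimal in its class. On this instance all three terms of (1) vanish as $T,m\to\infty$, while $G_T$ stays bounded away from zero.

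**Theorem 4.8 (Matching upper bound).** *Let Assumptions 4.1–4.5 hold with $\sigma\in[1/2,1)$. For every $c\in(0,1]$ and every initial policy,*
$$\limsup_{m\to\infty}\limsup_{T\to\infty}G_T\le C\big(c\log(e/c)\big)^{2\sigma/(1-\sigma)}.$$

The worst-case floor is therefore $\widetilde\Theta(c^{2\sigma/(1-\sigma)})$. Under Assumptions 4.1–4.4 alone it is $\widetilde\Theta(c^2)$.

**Corollary 4.9 (Tuning the ratio).** *On $\mathcal M_\sigma$, take regular initial weights, $\varphi_0-\vartheta_0=1/2$ and $m\ge T^2$. Then $\inf_{0<c\le1}G_T=\widetilde\Omega(T^{-\sigma/(1+\sigma)})$.*

## 5 THE HARD INSTANCE

**States.** Let $\mathcal S=\{o\}\cup\mathbb T^2$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. The network receives $o$ as $0\in\mathbb R^4$. It receives a torus point as $2^{-1/2}(\cos s_1,\sin s_1,\cos s_2,\sin s_2)$. Unmarked integrals over states use the uniform probability measure on $\mathbb T^2$.

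**Modes.** The limiting tangent kernel has eigenfunctions $e^{\mathrm ik\cdot s}$ and eigenvalues $\lambda_k$. Set $q=2^{-7}$. Lemma C.3 supplies distinct frequencies $k_{jn}$, for $j\ge1$ and $0\le n<j$, such that
$$\lambda_{jn}:=\lambda_{k_{jn}}\in[q^j,q^{j-1}).$$
Each has a positive odd first coordinate and an even second coordinate.

For a small constant $p=p(R,\sigma)\le1/20$, set
$$\tau_n=1+q^n,\qquad v_j=\tfrac R3q^{j/2}j^{-2},\qquad p_j=p\,q^{(\sigma-1/2)j}j^{-3},$$
$$v_\varphi(s)=\sum_{j,n}v_j\cos(k_{jn}\cdot s-\tau_n\varphi),\qquad\psi_\varphi(s)=\sum_{j,n}p_j\sin(k_{jn}\cdot s-\tau_n\varphi).$$
Define $\tilde v_\varphi$ and $\tilde\psi_\varphi$ by multiplying term $(j,n)$ by $\cosh\tau_n$. All four functions are zero at $o$, and $|\psi_\varphi|,|\tilde\psi_\varphi|\le1/2$.

**Policy.** The action is $a=\theta+(Z_1,Z_2)\in\mathbb R^2$, where $Z_1,Z_2$ are independent with density $\frac12\operatorname{sech}(\pi z/2)$. Their characteristic function is $1/\cosh$.

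**Rewards and transitions.** The reward is
$$r(s,a)=\tilde v_{a_1}(s)+\cosh^2(1)\cos(a_1-a_2)-1.$$
From the torus, the next state is $o$. From $o$, the chain stays with probability $1/2$. Otherwise it moves to the torus with density $1+\tilde\psi_{a_1}$.

**Proposition 5.1.** *With $x=\varphi-\vartheta$,*
$$\mu_\theta=\tfrac23\delta_o+\tfrac13(1+\psi_\varphi)\,ds,\qquad J(\theta)=\cos x-1,\qquad V_\theta=v_\varphi.$$
*For regular initial weights, Assumptions 4.1–4.5 hold with constants independent of $p$, and $\Delta_m\le C(\log m/m)^{1/4}$. The exploration condition [S, Assumption 4.5] holds with reference measure $\delta_o+ds$ and $\lambda_2=1/3$. The reward is $C^\infty$, and so is the transition density if $\sigma>1/2$.*

## 6 CONCLUSION AND DISCUSSION

On a continuous state space, a wide critic has modes that relax arbitrarily slowly. Their lag can keep the actor moving, and that motion sustains the lag. Under our assumptions, the worst resulting floor is $\widetilde\Theta(c^{2\sigma/(1-\sigma)})$. On our instance, the ratio must tend to zero for the error to vanish at large width.

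The lower bound uses oddness of the network and is proved only for architecture (2). The upper bound is asymptotic, so we do not claim that Corollary 4.9 is attained. The constants and logarithmic powers have not been optimized.

## REFERENCES

[S] Anonymous. Provable convergence of single-timescale neural actor-critic in continuous spaces. Manuscript under double-blind review.

P. Auscher and M. Egert. On non-autonomous maximal regularity for elliptic operators in divergence form. *Archiv der Mathematik*, 2016.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

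Q. Cai, Z. Yang, J. Lee, and Z. Wang. Neural temporal-difference learning converges to global optima. *NeurIPS*, 2019.

T. Chen, Y. Sun, and W. Yin. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*, 2021.

X. Chen and L. Zhao. Finite-time analysis of single-timescale actor-critic. *NeurIPS*, 2023.

X. Chen and L. Zhao. On the convergence of continuous single-timescale actor-critic. *ICML*, 2025.

X. Chen, F. Zhang, K. Yan, and L. Zhao. Finite-time analysis of actor-critic methods with deep neural network approximation. *ICLR*, 2026.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

G. Dalal, B. Szörényi, and G. Thoppe. A tale of two-timescale reinforcement learning with the tightest finite-time bound. *AAAI*, 2020.

D. Di Castro and R. Meir. A convergent online single time scale actor critic algorithm. *JMLR*, 2010.

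D. Dier and R. Zacher. Non-autonomous maximal regularity in Hilbert spaces. *Journal of Evolution Equations*, 2017.

I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

M. Kaledin, E. Moulines, A. Naumov, V. Tadic, and H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT*, 2020.

V. Konda and J. Tsitsiklis. Actor-critic algorithms. *NeurIPS*, 1999.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

T. Morimura, E. Uchibe, J. Yoshimoto, J. Peters, and K. Doya. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation*, 2010.

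Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

A. Olshevsky and B. Gharesifard. A small gain analysis of single timescale actor critic. *SIAM Journal on Control and Optimization*, 2023.

A. Oza, R. Rosales, and J. Bush. A trajectory equation for walking droplets: Hydrodynamic pilot-wave theory. *Journal of Fluid Mechanics*, 2013.

H. Tian, A. Olshevsky, and I. Paschalidis. Convergence of actor-critic with multi-layer neural networks. *NeurIPS*, 2023.

Y. Wu, W. Zhang, P. Xu, and Q. Gu. A finite-time analysis of two time-scale actor-critic methods. *NeurIPS*, 2020.

# APPENDIX

## A RELATED WORK

**AC methods.** Di Castro & Meir (2010) prove convergence to a neighbourhood on a single timescale. The bound of Wu et al. (2020) contains the squared stepsize ratio. Later single-timescale analyses remove that term using curvature of the critic. Our case $\sigma=1/2$ shows that it is necessary without curvature.

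Chen & Zhao (2025) treat continuous spaces, and Chen et al. (2026) state an $\widetilde{\mathcal O}(T^{-1/2})$ rate there for deep networks. Hamza & Chen (2026) obtain $\widetilde{\mathcal O}(\epsilon^{-2})$ tabular sample complexity under weak assumptions. Dalal et al. (2020) and Kaledin et al. (2020) prove lower bounds for linear two-timescale recursions, but those errors vanish with the stepsizes. We know of no published counterpart of Theorem 4.7 or of the exponent in Theorem 4.8.

**Borrowed ideas.** We use the Poisson equation and ODE methods (Benveniste et al., 1990), the Dirichlet-form view of TD (Ollivier, 2018), and the stationary-score identity (Morimura et al., 2010). Closing coupled error inequalities follows Olshevsky & Gharesifard (2023). The time-difference argument in Section F.2 adapts the half-derivative approach to maximal regularity (Auscher & Egert, 2016; Dier & Zacher, 2017). Self-propulsion by a lagging field is familiar from walking droplets (Oza et al., 2013).

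## B ADDITIONAL NOTATIONS

Write $X=(\theta,\omega,\eta)$ and
$$y=\eta-J(\theta),\qquad z=\omega-\omega^*(\theta),\qquad \mathsf e=\widehat V(\omega)-V_\theta.$$
The update directions are $g=\delta\nabla_\omega\widehat V(\omega;s)$ and $h=\delta\nabla\log\pi_\theta(a|s)$. A bar denotes $\mathbb E_\theta$ at fixed $X$.

Assumption 4.1 gives $\|\mathsf e-\langle\phi,z\rangle\|_{L^2(\mu_\theta)}\le C\Delta_m$. The Bellman equation and the zero conditional mean of the policy score then give
$$\begin{aligned}
\bar g&=\mathbb E_\theta[(\mathsf e(s')-\mathsf e(s)-y)\nabla_\omega\widehat V(\omega;s)]=-A_\theta z+O(|y|+\Delta_m),\\
\bar h-\nabla J&=\mathbb E_\theta[\mathsf e(s')\nabla\log\pi_\theta(a|s)]=B_\theta z+O(\Delta_m).
\end{aligned}\tag{4}$$

A function on the torus is *odd* if it changes sign under $s\mapsto s+(\pi,\pi)$. Network (2), its tangent features, $v_\varphi$, $\psi_\varphi$ and $e^{\mathrm ik_{jn}\cdot s}$ are all odd. A product of three odd functions integrates to zero.

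## C PRELIMINARY LEMMAS

**Lemma C.1 (Coercivity).** *Under Assumption 4.2, every $u\in L^2(\mu_\theta)$ satisfies $\mathbb E_\theta[u(s)(u(s)-u(s'))]\ge\kappa\operatorname{Var}_{\mu_\theta}u$.*

**Lemma C.2 (Markovian noise).** *Under Assumptions 4.1–4.3, $V_\theta$ and $\nabla J$ are bounded and Lipschitz in $\theta$. Consider at most $CT$ scalar functions $f(X,s,a,s')$, each $C$-bounded and $C$-Lipschitz in $X$. Their means $\bar f$ are Lipschitz.*

*Let $\sqrt{(\alpha+\beta)\log T}\le\nu\le1$. With probability at least $1-1/T$, each sequence $\xi_t=f(X_t,s_t,a_t,s_{t+1})-\bar f(X_t)$ satisfies*
$$\Big|\sum_{l=t'}^{t-1}w_l\xi_l\Big|\le C\nu\Big(\sum_{l=t'}^{t-1}w_l+\frac{w_{t-1}}{\alpha+\beta}\Big)\tag{5}$$
*for all $t'<t\le T$ and all weights $0\le w_{t'}\le\dots\le w_{t-1}$. The weights may depend on the entire trajectory.*

**Lemma C.3 (Tangent kernel).** *For network (2), $\mathbb E\langle\phi(s),\phi(s')\rangle=\mathcal K(s-s')$ on the torus, where $\mathcal K$ is $C^\infty$. Its Fourier coefficients $\lambda_k$ admit frequencies $k_{jn}$ as described in Section 5. With probability at least $1-1/m$, the initial weights are regular, meaning that $\|\omega_0\|^2\le Cm$ and*
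$$\sup_{s,s'\in\mathbb T^2}|\langle\phi(s),\phi(s')\rangle-\mathcal K(s-s')|\le\varepsilon:=C\sqrt{\log m/m}.$$

**Lemma C.4 (No early return).** *Let $\Phi_j(\varphi)=(e^{\mathrm i\tau_n\varphi})_{n<j}$. If $1\le|\varphi-\varphi'|\le q^{2-j}$, then $\|\Phi_j(\varphi)-\Phi_j(\varphi')\|\ge q/8$.*

## D PROOF OF PROPOSITIONS

**Proof of Proposition 4.6.** Let $u=\langle\phi,z\rangle$.

(a) The policy score has mean zero, so Lemma C.1 gives
$$\|B_\theta z\|^2\le C\operatorname{Var}_{\mu_\theta}u\le C\langle z,A_\theta z\rangle\le C\|A_\theta z\|.$$

(b) Differentiating $\mathbb E_\theta[u(s)-u(s')]=0$ gives $B_\theta z=\mathbb E_\theta[\chi_\theta(s)(u(s)-u(s'))]$. Replace $\chi_\theta$ by $M\phi$ and use the variance bound in (a):
$$\|B_\theta z\|\le C\Lambda^{1-\sigma}\|A_\theta z\|+C\Lambda^{1/2-\sigma}\|A_\theta z\|^{1/2}+C\iota_m'.$$
Take $\Lambda=\max\{1,\|A_\theta z\|^{-1}\}$. Part (a) covers $A_\theta z=0$.

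(c) Perturbing coordinate $i$ of $\omega^*$ gives $\lambda_1^2\le\int_{\mathcal S}(\partial_i\widehat V(\omega^*;s))^2ds$. Sum over $i$. □

**Proof of Proposition 5.1.** Averaging over the action turns $\tilde v_{a_1}$ into $v_\varphi$, turns $\tilde\psi_{a_1}$ into $\psi_\varphi$, and gives mean reward $v_\varphi(s)+\cos x-1$. Orthogonality gives $\int v_\varphi=\int v_\varphi\psi_\varphi=0$, so $P_\theta v_\varphi=0$. The three formulas follow.

Every state leads to $o$ with probability at least $1/2$, which gives Assumption 4.2. The score has coordinates $\frac\pi2\tanh(\frac\pi2(a_i-\theta_i))$, which gives Assumption 4.3. Assumption 4.4 holds with $\mu_*=\frac23\delta_o+\frac13ds$.

One of $s,s'$ always equals $o$. For odd $u,u'$ vanishing at $o$, it follows that
$$\mathbb E_\theta[u'(s)(u(s)-u(s'))]=\tfrac13\int u'u,\qquad\mathbb E_\theta[u(s')\nabla\log\pi_\theta]=\Big(\tfrac13\int u\,\partial_\varphi\psi_\varphi,\ 0\Big).\tag{6}$$
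The first identity proves the exploration condition. Since $\mathcal K$ is smooth, $\lambda_k$ decays faster than every power of $|k|$. The bounds $v_j\le R\lambda_{jn}^{1/2}$ and $p_j\le\lambda_{jn}^{\sigma-1/2}$ prove the smoothness claims.

*Assumption 4.1.* Network (2) has gradient norm at most $1$, output at most $R$ in absolute value, and $H_v\le m^{-1/2}$. Put
$$\gamma_\varphi(s)=\sum_{j:\,q^j\ge\varepsilon}\sum_{n<j}\frac{v_j}{\lambda_{jn}}\cos(k_{jn}\cdot s-\tau_n\varphi),\qquad\omega^*(\theta)=\omega_0+\int\phi\,\gamma_\varphi.$$
The empirical and limiting kernel operators differ by at most $\varepsilon$ in norm. Hence
$$\|\omega^*-\omega_0\|^2\le\sum_{j:\,q^j\ge\varepsilon}\sum_{n<j}\frac{v_j^2(\lambda_{jn}+\varepsilon)}{2\lambda_{jn}^2}\le\frac{R^2}9\sum_jj^{-3}\le\frac{R^2}4.$$
The same calculation bounds the first two derivatives of $\omega^*$, because $\tau_n\le2$.

The approximation error has three parts. Kernel error contributes $\varepsilon\|\gamma_\varphi\|_{L^2}\le C\sqrt\varepsilon$. The omitted modes contribute $C\sqrt\varepsilon$, and linearization contributes $Cm^{-1/2}$. Thus $\Delta_m\le C\sqrt\varepsilon$.

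*Assumption 4.5.* Let $u=\langle\phi,z\rangle$ with $\|z\|\le2R$, and put $\hat u_k=2\int ue^{\mathrm ik\cdot s}$. Cauchy–Schwarz in parameter space gives
$$|\hat u_k|\le4R\sqrt{\lambda_k+\varepsilon}.\tag{7}$$
By (6), $A_\theta z=\frac13\int\phi u$. Expanding its squared norm gives $\sqrt{\lambda_k}|\hat u_k|\le C\varrho$, where $\varrho=\|A_\theta z\|+\sqrt\varepsilon$. For every $\varrho>0$, summing two geometric series gives
$$\sum_{j\ge1}q^{\sigma j}\min\{1,\varrho q^{-j}\}\le C\varrho^\sigma.\tag{8}$$
Therefore $\|B_\theta z\|\le C\sum_{j,n}p_j|\hat u_{k_{jn}}|\le C\varrho^\sigma+C\sqrt\varepsilon$. □

## E PROOF SKETCH

Measure time in units of $1/\beta$, and suppose the actor moves at speed $\Omega$. Modes with eigenvalue below $\Omega$ cannot follow their targets. In the hard instance, each such mode pushes $\varphi$ forward, and their total bias is about $\Omega^\sigma$. The balance $\Omega\approx c\Omega^\sigma$ predicts a gradient of size $c^{\sigma/(1-\sigma)}$.

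For the lower bound, we first write the bias as a sum of nonnegative terms plus an error from the reward estimator. We then bound that error. Finally, Lemma C.4 shows that a moving actor keeps one band of modes unlearned, which closes an induction over time.

For the upper bound, we show that the mean TD update has root-mean-square size $\widetilde{\mathcal O}(\Omega)$. Assumption 4.5 then gives $\Omega\le\widetilde{\mathcal O}(c\Omega^\sigma)$.

## F PROOF OF MAIN THEOREMS

### F.1 Proof of Theorem 4.7

In this subsection $C$ and $\kappa$ may depend on $R,\sigma$, but not on $p$. We choose $p$ sufficiently small at the end.

Put $\hat c=\min\{1,pc\}$. Let $j_*$ be the least $j\ge1$ with $q^{(1-\sigma)j}j^5\le\kappa_0\hat c$. The constant $\kappa_0\le q$ is fixed in Step 3, independently of $p$. Set $b=q^{\sigma j_*}j_*^{-5}$. Then $2\le j_*\le C\log(e/\hat c)$, and minimality gives
$$q^{j_*}\le\kappa_0\hat cb,\qquad\frac{\kappa\,\hat c^{\,\sigma/(1-\sigma)}}{\log^{5/(1-\sigma)}(e/\hat c)}\le b\le\min\{\hat c,q^{j_*/2}\}.\tag{9}$$
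Define
$$d=2^{-15}q^3,\qquad F_*=\frac{Rd\,pb}{36},\qquad L=\Big\lceil\frac{10}{\alpha F_*}\Big\rceil,\qquad\nu=\sqrt{(\alpha+\beta)\log T}+\varepsilon^{1/3}.$$
Since $p\bar c\le\hat c\le\bar c$, we can choose $\kappa_1$, after $p$, so that $f_\sigma(c)\le F_*/4$ and (3) implies
$$\nu\le p^2b.\tag{10}$$

Call $(j,n)$ *active* if $q^j\ge\nu^2$. There are $O(\log^2T)$ active pairs, and they include all pairs with $j=j_*$. Apply Lemma C.2 to the following functions:

- the reward and the coordinates of $h$;
- $\langle z,g\rangle$ and $\langle z,\nabla\omega^*(\theta)h\rangle$;
- the real and imaginary parts of $\delta e^{\mathrm ik_{jn}\cdot s}\mathbf 1\{s\ne o\}$, for active pairs.

The rest of the proof is deterministic on the resulting event. We write $\xi_t$ for any sequence satisfying (5).

For a sequence extended by zero outside $[0,T)$, let
$$\|u\|_L=\max_l\frac1L\sum_{t=l}^{l+L-1}|u_t|.$$
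Convolution with a nonnegative sequence of sum $M$ increases this norm by at most a factor $M$.

**Step 1: A nonnegative expansion of the bias.** By (4) and (6),
$$\varphi_{t+1}=\varphi_t+\alpha(F_t-\sin x_t+\xi_t),\qquad\vartheta_{t+1}=\vartheta_t+\alpha(\sin x_t+\xi_t),\tag{11}$$
where $F_t=\frac13\int\mathsf e_t\,\partial_\varphi\psi_{\varphi_t}$ and $|F_t|\le Cp$.

While $|x_t|\le1$, we can write $2\sin x_t=K_tx_t$ with $K_t\in[1,2]$. Unrolling $x_{t+1}=(1-\alpha K_t)x_t+\alpha(F_t+\xi_t)$ produces nondecreasing weights, so (5) gives
$$|x_t|\le\tfrac12(1-\alpha)^t+\sum_{l<t}\alpha(1-\alpha)^{t-1-l}|F_l|+C\nu.$$
For small $p$, induction yields $|x_t|\le1$ for all $t\le T$. Also
$$\|x\|_L\le(\alpha L)^{-1}+\|F\|_L+C\nu.\tag{12}$$

Let $U_{jn,t}=2\int\langle\phi,\omega_t-\omega_0\rangle e^{\mathrm ik_{jn}\cdot s}$. Linearizing the network gives
$$F_t=\tfrac16\sum_{j,n}p_j\tau_n\big(v_j-\operatorname{Re}(U_{jn,t}e^{-\mathrm i\tau_n\varphi_t})\big)+O(\varepsilon).$$
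By (7), the inactive pairs contribute $O(\nu)$.

The projection has the form $\omega_{t+1}-\omega_0=\Gamma_t(\omega_t-\omega_0+\beta g_t)$ with $\Gamma_t\in(0,1]$. By Lemma C.3,
$$U_{jn,t+1}=\Gamma_t\big[U_{jn,t}+2\beta\lambda_{jn}\delta_te^{\mathrm ik_{jn}\cdot s_t}\mathbf 1\{s_t\ne o\}+O(\beta\varepsilon)\big].$$
By oddness, the stationary mean of $2\delta e^{\mathrm ik_{jn}\cdot s}\mathbf 1\{s\ne o\}$ is
$$\tfrac23\int(1+\psi_\varphi)(v_\varphi-\widehat V-y)e^{\mathrm ik_{jn}\cdot s}=\tfrac13\big[(v_j-\mathrm ip_jy)e^{\mathrm i\tau_n\varphi}-U_{jn}\big]+O(\varepsilon).$$

Put $\beta_{jn}=\beta\lambda_{jn}/3$, $w_{l,t}=\beta_{jn}(1-\beta_{jn})^{t-1-l}$ and $\Gamma_{l,t}=\Gamma_l\cdots\Gamma_{t-1}$. The weights $w_{l,t}\Gamma_{l,t}$ are nondecreasing in $l$, are at most $\beta$, and sum to at most one. Active pairs satisfy $\varepsilon/\lambda_{jn}\le\nu$. Since $U_{jn,0}=0$, (5) gives
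$$U_{jn,t}=\sum_{l<t}w_{l,t}\Gamma_{l,t}(v_j-\mathrm ip_jy_l)e^{\mathrm i\tau_n\varphi_l}+O(\nu).$$
Consequently,
$$F_t=\tfrac16\sum_{\rm active}p_jv_j\tau_nQ_{jn,t}+\zeta_t,\qquad\|\zeta\|_L\le Cp^2\|y\|_L+C\nu,\tag{13}$$
where
$$Q_{jn,t}=(1-\beta_{jn})^t+\sum_{l<t}w_{l,t}\big[1-\Gamma_{l,t}\cos(\tau_n(\varphi_t-\varphi_l))\big]\in[0,2].$$
We will bound $Q$ in both directions using
$$\tfrac14|e^{\mathrm iu}-1|^2\le1-\Gamma\cos u\le1-\Gamma+|u|\qquad(0\le\Gamma\le1).\tag{14}$$

**Step 2: Reward estimation error.** We claim that $\|y\|_L\le Cb$. If $pc\ge1$, then $b\ge\kappa$ and this is immediate. Otherwise $\hat c=pc$, and we put
$$\Omega=(\beta L)^{-1}+\nu/p+c(\|x\|_L+\|F\|_L).$$
Note that $(1+c)\nu\le2\Omega$. Since $J=\cos x-1$,
$$y_{t+1}=(1-\beta)y_t+\beta\xi_t+O(\alpha|x_t|+\alpha^2).$$
Thus $\|y\|_L\le C\Omega$, and it remains to bound $\Omega$.

When the projection acts, it moves its argument by at least $R(1-\Gamma_t)$. Since $\|\omega^*-\omega_0\|\le R/2$, it reduces the squared distance to $\omega^*(\theta_{t+1})$ by at least $R^2(1-\Gamma_t)$. Hence
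$$R^2(1-\Gamma_t)\le\|z_t\|^2-\|z_{t+1}\|^2+2\beta\langle z_t,g_t\rangle-2\alpha\langle z_t,\nabla\omega^*(\theta_t)h_t\rangle+C(\alpha+\beta)^2.$$
By (4) and Lemma C.1, $\langle z,\bar g\rangle\le C(|y|+\nu)$. Also $\|\bar h\|\le2|x|+|F|$. Summing over a window and using (5) gives $\|1-\Gamma\|_L\le C\beta\Omega$.

Next, (11) and (5) give
$$1-\Gamma_{l,t}+|\varphi_t-\varphi_l|\le C\nu+\sum_{l'=l}^{t-1}\big[1-\Gamma_{l'}+\alpha(|x_{l'}|+|F_{l'}|+C\nu)\big].$$
Insert this in the upper bound of (14), and use $\sum_{l\le l'}w_{l,t}\le(1-\beta_{jn})^{t-1-l'}$. The convolution bound yields
$$\|Q_{jn}\|_L\le C\min\{1,\Omega q^{-j}\}.$$
By (8) and (13), $\|F\|_L\le Cp\Omega^\sigma+Cp^2\Omega+C\nu$.

We also have $(\beta L)^{-1}\le cF_*/10\le Cb$. Together with (10) and (12), this gives
$$\Omega\le Cb+C\hat c\,\Omega^\sigma+Cp\Omega.$$
For small $p$, it follows that $\Omega\le C(b+\hat c^{1/(1-\sigma)})\le Cb$, where the last step uses (9). This proves the claim. Returning to (13), we obtain, for small $p$,
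$$\|\zeta\|_L\le Cp^2b\le F_*/2.\tag{15}$$

**Step 3: Persistence of the lag.** We prove by induction that
$$Q_t:=\sum_{n<j_*}Q_{j_*n,t}\ge d\qquad(0\le t<T).\tag{16}$$
Let $W=\lfloor1/(\beta q^{j_*-1})\rfloor$. Then $q/6\le\beta_{j_*n}W\le1/3$. For $t\le W$, the first term of $Q_{j_*n,t}$ is at least $2/3$, so (16) holds.

Suppose $t>W$ and (16) holds at earlier times. At those times, the sum in (13) is at least $p_{j_*}v_{j_*}d/6=2F_*$. Adding the two recursions in (11) gives, for $l+L<t$,
$$2(\varphi_{l+L}-\varphi_l)=\alpha\sum_{l'=l}^{l+L-1}(F_{l'}+\xi_{l'})+x_{l+L}-x_l.$$
By (5), (10) and (15), the right side is at least $\alpha LF_*/2-3\ge2$. It is at most $Cp\alpha L+3\le C_1/b$, where $C_1$ depends on neither $p$ nor $\kappa_0$.

We have $L\le11/(\alpha F_*)$ and $W\ge1/(2\beta q^{j_*-1})$. By the first inequality in (9), we may therefore fix $\kappa_0$, independently of $p$, so that $C_1/b\le q^{2-j_*}$ and $L\le W/2$.

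Write $\Phi=\Phi_{j_*}$. Lemma C.4 gives $\|\Phi(\varphi_{l+L})-\Phi(\varphi_l)\|\ge q/8$, and hence
$$\|\Phi(\varphi_t)-\Phi(\varphi_l)\|^2+\|\Phi(\varphi_t)-\Phi(\varphi_{l+L})\|^2\ge q^2/128.$$
There are at least $W/2$ such pairs in $[t-W,t)$, and each index belongs to at most two. On this window $w_{l,t}\ge q/(9W)$. The lower bound in (14) now gives
$$Q_t\ge\frac q{36W}\sum_{l=t-W}^{t-1}\|\Phi(\varphi_t)-\Phi(\varphi_l)\|^2\ge\frac q{36W}\cdot\frac{Wq^2}{512}\ge d.$$
This completes the induction.

**Step 4: Policy gradient norm.** By (9) and (10),
$$\alpha T=c\sqrt T\ge\frac{\hat c}{p}\cdot\frac1{p^4b^2}\ge\frac1{p^5b}.$$
In particular $L\le T/2$ for small $p$. If $|I|\ge T/2$, the average of $|\zeta_t|$ over $I$ is at most $2\|\zeta\|_L$. By (13), (15) and (16), the average of $F_t$ over $I$ is then at least $F_*$. Summing the recursion for $x_t$ gives
$$\frac2{|I|}\sum_{t\in I}\sin x_t\ge F_*-C\nu-\frac C{\alpha T}\ge\frac{F_*}2.$$
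Since $\|\nabla J\|=\sqrt2|\sin x|$, the claimed average bound follows. Jensen's inequality gives the bound on $G_T$. □

### F.2 Proof of Theorem 4.8

**Step 1: Reduction to a projected ODE.** Fix $m$ and $c\le1$. The field $H(X)=(c\bar h,\bar g,-y)$ is bounded and Lipschitz on the convex set where $\omega\in\mathcal B$ and $|\eta|\le U_r$.

For a bounded Lipschitz field on a closed convex set, the equation $\dot Y=H(Y)-n$, with $n$ in the normal cone at $Y$, has a global Lipschitz solution from every initial point (Brezis, 1973). At a time $t$ of differentiability, $u\mapsto\langle n(t),Y(u)\rangle$ is maximal at $u=t$. Thus $\langle n,\dot Y\rangle=0$ and $\|n\|\le\|H\|$. Here $n$ has only an $\omega$ component, since the $\eta$ field points inward.

The algorithm reads $X_{t+1}=X_t+\beta(H(X_t)+\xi_t-n_t)$, where $n_t$ is bounded and normal at $X_{t+1}$. Fix $S$. Starting from any iterate, interpolate linearly with time step $\beta$, and let $Y$ solve the ODE from that iterate.

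Let $\Xi$ be the integral of the noise. By Lemma C.2, with probability at least $1-1/T$, we have $\sup_{[0,S]}\|\Xi\|=o(1)$ as $T\to\infty$, uniformly in the starting iterate. For $U=X-\Xi-Y$, monotonicity of the normal cone gives
$$\tfrac d{dt}\|U\|^2\le C\|U\|^2+C(\|\Xi\|+\beta)(1+\|U\|).$$
Gronwall's inequality gives $\sup_{[0,S]}\|X-Y\|=o(1)$. Dividing the run into blocks yields
$$\limsup_{T\to\infty}G_T\le\sup_Y\frac1S\int_0^S\|\nabla J(\theta(t))\|^2dt.\tag{17}$$

For each integer $S$, choose a solution within $1/S$ of this supremum. Let $[\,\cdot\,]$ be the limit of the corresponding averages over $[0,S]$ along a fixed free ultrafilter. On bounded quantities this mean is positive, linear and invariant under time shifts. It vanishes on derivatives of bounded Lipschitz quantities. Write $\|u\|_2=[\|u\|^2]^{1/2}$. By (17), it suffices to bound $\|\nabla J\|_2^2$.

**Step 2: Basic critic estimates.** Put $|u|_*^2=\operatorname{Var}_{\mu_*}\langle\phi,u\rangle$. Then
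$$\begin{gathered}
\langle u,A_\theta u\rangle\ge\kappa|u|_*^2,\qquad|\langle u',A_\theta u\rangle|\le C|u'|_*|u|_*,\\
|\langle u',(A_\theta-A_{\theta'})u\rangle|\le C\|\theta-\theta'\|^{1/2}|u'|_*|u|_*.
\end{gathered}\tag{18}$$
To see this, note that stationarity lets us subtract constants from both $\langle\phi,u\rangle$ and $\langle\phi,u'\rangle$. Lemma C.1 and Assumption 4.4 then give the first two bounds. When $\|\theta-\theta'\|\le1$, the stationary laws of $(s,a,s')$ have density ratio $1+O(\|\theta-\theta'\|)$, because both scores are bounded. This gives the third bound. For larger distances it follows from the second.

Set
$$\Omega=\|\dot\theta\|_2+\Delta_m,\qquad N=\|\dot z\|_2+\Omega.$$
Multiplying $\dot y=-y-\langle\nabla J,\dot\theta\rangle$ by $y$ and averaging gives $\|y\|_2\le C\Omega$. By (4), with $A=A_{\theta(t)}$,
$$\dot z=-Az-n+\zeta,\qquad\|\zeta\|_2\le C\Omega.\tag{19}$$

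The margin in Assumption 4.1 gives $\langle z,n\rangle\ge R\|n\|/2$. Taking the inner product of (19) with $z$ therefore gives the pointwise bound $|z|_*^2+\|n\|\le C(\|\dot z\|+\|\zeta\|)$. Hence
$$\big\||z|_*^2\big\|_2+\|n\|_2+\|Az\|_2\le CN.\tag{20}$$

**Step 3: The critic moves almost as slowly as the actor.** For $\ell>0$, write $Du(t)=D_\ell u(t)=u(t+\ell)-u(t)$. We have $\|Dz\|_2\le\ell N$ and $\|D\theta\|_2\le\ell\Omega$.

Apply $D$ to (19), take the inner product with $Dz$, and average. The left side vanishes. Since $\langle D\omega,Dn\rangle\ge0$,
$$[\langle Dz,D(Az)\rangle]\le[\langle D\omega^*,Dn\rangle]+[\langle Dz,D\zeta\rangle]\le C\ell\Omega N.$$
Let $\varrho=\|D\theta\|^{1/2}|z|_*$. By (20) and Cauchy–Schwarz, $[\varrho^2]\le C\ell\Omega N$. Since $D(Az)=A(\cdot+\ell)Dz+(DA)z$, the bounds (18) and Young's inequality give
$$[|Dz|_*^2]\le C\ell\Omega N,\qquad|\langle u',D(Az)\rangle|\le C|u'|_*(|Dz|_*+\varrho).\tag{21}$$

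Define $I(\ell)=\ell^{-1}[\langle D_\ell z,Az\rangle]$ and $I(0)=[\langle\dot z,Az\rangle]$. The identity $D_{2\ell}=2D_\ell+D_\ell^2$, shift invariance and (21) imply
$$|I(2\ell)-I(\ell)|=\frac1{2\ell}\big|[\langle(Dz)(\cdot+\ell),D(Az)\rangle]\big|\le C\Omega N.$$
Since $z$ is bounded, $|I(\ell)|\le CN/\ell$. Since $Az$ is $C$-Lipschitz in time, writing $D_\ell z$ as an integral of $\dot z$ and shifting gives $|I(\ell)-I(0)|\le CN\ell$.

Start from $\ell=\min\{1,\Omega\}$ and double until $\ell\ge1/\Omega$. These three estimates give
$$|I(0)|\le CN\Omega\log(e+1/\Omega).$$

Finally, take the inner product of (19) with $\dot z$. Because $\langle\dot\omega,n\rangle=0$, the normal term has mean at most $C\Omega N$. Thus $\|\dot z\|_2^2\le|I(0)|+C\Omega N$, and
$$\|Az\|_2\le CN\le C\Omega\log(e+1/\Omega).\tag{22}$$

**Step 4: Closing the inequalities.** Since $J$ is bounded, $[\langle\nabla J,\bar h\rangle]=0$. For $E_m=\|\bar h-\nabla J\|_2$, this gives
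$$E_m^2=\|\nabla J\|_2^2+\|\bar h\|_2^2,\qquad\Omega\le cE_m+\Delta_m.$$
By (4), Assumption 4.5, Jensen's inequality and (22),
$$E_m\le C\big(\Omega\log(e+1/\Omega)\big)^\sigma+C\Delta_m+\iota_m.$$
The right side is increasing in $\Omega$. Hence $E=\limsup_mE_m$ is zero or satisfies
$$E\le C\big(cE\log(e+1/(cE))\big)^\sigma.$$
If $E\le c^{\sigma/(1-\sigma)}$, we are done. Otherwise the logarithm is at most $C\log(e/c)$, so $E^{1-\sigma}\le C(c\log(e/c))^\sigma$. □

### F.3 Proof of Corollary 4.9

Since $|x_{t+1}-x_t|\le C\alpha$, we have $x_t\in[1/4,3/4]$ for $t\le\kappa/\alpha$. Therefore $G_T\ge\kappa\min\{1,1/(c\sqrt T)\}$. This proves the claim for $c\le c_T:=T^{-(1-\sigma)/(2+2\sigma)}$.

For $c\in[c_T,1]$, we have $f_\sigma(c)=\widetilde\Omega(T^{-\sigma/(2+2\sigma)})$. Since $\sigma/(2+2\sigma)<1/4$ and $m\ge T^2$, condition (3) holds for large $T$. Theorem 4.7 completes the proof. □

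## G PROOF OF PRELIMINARY LEMMAS

**Proof of Lemma C.1.** Let $\Pi_\theta$ be averaging under $\mu_\theta$. Choose $n$ so that the distance in Assumption 4.2 is at most $1/16$. The operator $P_\theta^n-\Pi_\theta$ has norm at most $1/8$ on $L^\infty(\mu_\theta)$ and at most $2$ on $L^1(\mu_\theta)$. By interpolation, its $L^2$ norm is at most $1/2$. For the stationary chain,
$$\operatorname{Var}u\le\mathbb E(u(s_0)-u(s_n))^2\le n^2\,\mathbb E(u(s_0)-u(s_1))^2=2n^2\,\mathbb E_\theta[u(s)(u(s)-u(s'))].\qquad\square$$

**Proof of Lemma C.2.** Use the supremum norm. The bounded score makes $P_\theta$ Lipschitz in $\theta$. The operators
$$Z_\theta=(I-P_\theta+\Pi_\theta)^{-1}=I+\sum_{n\ge1}(P_\theta^n-\Pi_\theta)$$
are uniformly bounded. The identity $\mu_\theta-\mu_{\theta'}=\mu_\theta(P_\theta-P_{\theta'})Z_{\theta'}$ shows that $\Pi_\theta$, and hence $Z_\theta$, is Lipschitz. This proves the claims about $V_\theta$, $\nabla J$ and $\bar f$.

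Let $u_X=Z_\theta(\mathbb E[f\mid s]-\bar f(X))$, which is bounded and Lipschitz in $X$. Then
$$M_t=\xi_t+u_{X_t}(s_{t+1})-u_{X_t}(s_t)$$
is a bounded martingale difference. Because $\|X_{t+1}-X_t\|\le C(\alpha+\beta)$, the difference $\xi_t-M_t$ telescopes up to $O(\alpha+\beta)$ per step.

Azuma's inequality and a union bound show that, with probability at least $1-1/T$, every sum of $n$ consecutive $\xi_t$ has absolute value at most
$$C\sqrt{n\log T}+C+C(\alpha+\beta)n\le C\nu\big(n+(\alpha+\beta)^{-1}\big).$$
A nondecreasing weight sequence is a nonnegative combination of indicators of terminal intervals, with coefficients summing to $w_{t-1}$. This gives (5). □

**Proof of Lemma C.3.** The inner product of two embedded torus points is $\varsigma=\frac12(\cos(s_1-s_1')+\cos(s_2-s_2'))$. The empirical kernel is the average of $m$ independent terms
$$\varsigma\operatorname{sech}^2(w_{i,0}^\top s)\operatorname{sech}^2(w_{i,0}^\top s').$$
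Each is bounded by one and is $C(1+\|w_{i,0}\|)$-Lipschitz. Chebyshev's inequality for $\|\omega_0\|^2$ and Hoeffding's inequality on a $1/m$-net prove regularity. Differentiating under the expectation proves smoothness of $\mathcal K$.

Let $\mathsf h_{2n}$ be the normalized Hermite coefficients of $\operatorname{sech}^2$. Then $\mathcal K=\sum_n\mathsf h_{2n}^2\varsigma^{2n+1}$. Consequently,
$$\lambda_k=\sum_n\mathsf h_{2n}^2\,\mathbb P(S_{2n+1}=k),$$
where $(S_n)$ is simple random walk on $\mathbb Z^2$.

We have $\operatorname{sech}^2x=\int_{\mathbb R}e^{\mathrm iux}\gamma(u)\,du$ with $\gamma(u)=u/(2\sinh(\pi u/2))$. Hence
$$\mathsf h_{2n}^2=\frac{M_n^2}{(2n)!},\qquad M_n=\int_{\mathbb R}u^{2n}e^{-u^2/2}\gamma(u)\,du.$$
The inequality $v\coth v-1\le v^2/3$ gives $-u\gamma'(u)/\gamma(u)\le u^2$. Integration by parts gives $(2n+1)M_n\le2M_{n+1}$, so $\mathsf h_{2n+2}^2\ge\mathsf h_{2n}^2/8$. Appending two equal steps to the walk now gives
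$$\lambda_{k+(2,0)}\ge q\lambda_k,\qquad\lambda_{k+(0,2)}\ge q\lambda_k.$$

Since $\operatorname{sech}^2x\ge e^{-x^2}$, we have $\lambda_{(1,0)}\ge\mathsf h_0^2/4\ge1/12\ge q$. Thus $\lambda_{(2n+1,0)}\ge q^j$ for $n<j$. Let $l\ge0$ be the largest integer with $\lambda_{(2n+1,2l)}\ge q^j$, and set $k_{jn}=(2n+1,2l)$. Maximality gives $\lambda_{jn}<q^{j-1}$. Different pairs $(j,n)$ have different first coordinates or different eigenvalue bands, so the frequencies are distinct. □

**Proof of Lemma C.4.** Put $u=|\varphi-\varphi'|$, and take the least $n\ge0$ with $q^nu\le1$. Then $n\le j-2$ and $(\tau_n-\tau_{n+1})u=(1-q)q^nu\in[q/2,1]$. Therefore
$$|e^{\mathrm i\tau_nu}-1|+|e^{\mathrm i\tau_{n+1}u}-1|\ge|e^{\mathrm i(\tau_n-\tau_{n+1})u}-1|\ge q/4.$$
One of the two terms on the left is at least $q/8$. □
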